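\documentclass[10pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{A Short Proof of the Gumbel Limits at the Two Edges\\ of the Complex Induced Ginibre Ring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $N\times N$ complex induced Ginibre matrices with rectangularity index $L=\alpha N$, $\alpha>0$ fixed, the centred and scaled spectral radius and minimum modulus converge to independent Gumbel variables. A short proof of this theorem is given from the joint density of the eigenvalues. The derivative of the radial density telescopes, so the expected number of eigenvalues beyond either edge is one elementary integral. A linear substitution and Stirling's formula evaluate it at both edges at once. No Edgeworth expansion, truncation or Riemann sum is needed. With one more step and a suitable normalisation, the argument covers every sequence $L=L_N\to\infty$. It is also shown that, for all $N\geq1$ and $L\geq0$, the joint distribution function of the two extreme moduli is within $1/N$ of the product of its marginals.
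\end{abstract}

\maketitle

\section{Introduction}\label{Introduction}

The complex Ginibre ensemble \cite{Ginibre} consists of the $N\times N$ matrices with independent standard complex Gaussian entries. Weighting its density by $\det(G^\dagger G)^L$, where $L\geq0$ is the rectangularity index, gives the complex induced Ginibre ensemble \cite{FBKSZ}. The eigenvalues then have the joint density
\begin{equation}\label{Density}
 P_N(\lambda_1,\dots,\lambda_N)=\frac1{Z_N}\prod_{j<k}|\lambda_k-\lambda_j|^2\prod_{j=1}^N|\lambda_j|^{2L}e^{-|\lambda_j|^2}.
\end{equation}
Throughout, $L$ need not be an integer, and
\[
 M=L+N,\qquad r_{min}=\min_j|\lambda_j|,\qquad r_{max}=\max_j|\lambda_j|.
\]
For large $N$ and $L=\alpha N$, the eigenvalues fill the ring with radii $\sqrt L$ and $\sqrt M$.

The Gumbel limit of $r_{max}$ for $L=0$ is due to B. Rider \cite{Rider}. D. Chafa\"i and S. P\'ech\'e \cite{ChafaiPeche} extended it to a class of radial Coulomb gases, and R. Ebrahimi and S. Zohren \cite{EbrahimiZohren} also treated the inner edge of a ring. The theorem considered here is the main result of O. V. Auster \cite[Theorems 6, 7, 9 and 10]{Auster}: for $L=\alpha N$, both extreme moduli have Gumbel limits and they are asymptotically independent. Y. Ma and X. Meng \cite{MaMeng} have since recovered the two marginal limits, with sharp rates, within a class of radial potentials. The marginal limits for $L$ of order $N^2$ are contained in the work of S.-S. Byun and S.-M. Seo \cite{ByunSeo}.

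These proofs lead to a product or sum of $N$ one-dimensional probabilities, which are approximated individually and then recombined. In \cite{Rider,ChafaiPeche,Auster}, about $\sqrt{N\log N}$ terms receive a uniform Edgeworth or Laplace expansion, the result is compared with an integral, and the other terms are bounded separately. Saddle points and the Euler--Maclaurin formula are used in \cite{EbrahimiZohren}. In \cite{MaMeng}, the sum is truncated, its terms are expanded by Laplace's method, and the result is compared with a geometric series.

In the present paper the sum is computed exactly before anything is approximated. This removes the cut-off and all expansions that must be uniform in the summation index. The ingredients are classical. The product formula goes back to E. Kostlan \cite{Kostlan}. The passage from a gap probability to an expected number of points is standard; see \cite{CESX,MaMeng}, the first of which treats the rightmost Ginibre eigenvalue through asymptotics of the correlation kernel. The telescoping identity is the differentiated form of the known expression of the mean density by incomplete Gamma functions \cite{Ginibre,FBKSZ}. The simplification comes from integrating by parts against this derivative, after which no asymptotics of incomplete Gamma functions are required.

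Section \ref{Methods} proves three short lemmas. Section \ref{Results} states the limit theorem, with the constants of \cite[Theorems 6 and 7]{Auster}, and its proof is completed in Appendix \ref{ProofMain}. Two complements, which that proof does not use, are also given in Section \ref{Results}. One is an independence bound at finite $N$. The other allows any $L\to\infty$ and so covers the growing values of $\alpha$ considered in \cite[Theorem 10]{Auster}. The normalising constants printed in that statement need correction (Remark \ref{Constants}). The tails of $r_{min}$ at fixed $L$, a separate topic of \cite{Auster}, are not discussed. Section \ref{Conclusions} contains the conclusions.

\section{Methods}\label{Methods}

For $s>0$, let $f_s(u)=u^{s-1}e^{-u}/\Gamma(s)$, $u>0$, be the Gamma density with mean and variance $s$. It satisfies
\begin{equation}\label{Derivative}
 f_{s+1}'=f_s-f_{s+1}.
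\end{equation}
Given thresholds $a$ and $b$ for the squared moduli, set
\[
 p_k=\int_0^a f_{L+k}(u)\,du,\qquad q_k=\int_b^\infty f_{L+k}(u)\,du,\qquad
 \Lambda_-=\sum_{k=1}^Np_k,\qquad \Lambda_+=\sum_{k=1}^Nq_k .
\]
Integrating \eqref{Derivative} shows that $p_k$ is non-increasing and $q_k$ is non-decreasing in $k$.

\begin{lemma}\label{ProductLemma}
For $0\leq a\leq b\leq\infty$,
\begin{equation}\label{Product}
 P\left(r_{min}^2\geq a,\ r_{max}^2\leq b\right)=\prod_{k=1}^N(1-p_k-q_k).
\end{equation}
This probability differs from $e^{-\Lambda_--\Lambda_+}$ by at most $(p_1+q_N)(\Lambda_-+\Lambda_+)$.
\end{lemma}

\begin{proof}
In \eqref{Density}, expand the Vandermonde determinant and its conjugate as sums over permutations, and integrate each $\lambda_j$ over $a\leq|\lambda_j|^2\leq b$. The angular integrals remove the terms with two different permutations. Each of the $N!$ other terms contributes $Z_N^{-1}\prod_{k=1}^N\pi\int_a^bu^{L+k-1}e^{-u}\,du$. Dividing by the case $a=0$, $b=\infty$ gives \eqref{Product}. Since $|1-w-e^{-w}|\leq w^2$ on $[0,1]$, replacing every factor by $e^{-p_k-q_k}$ changes the product by at most $\sum_k(p_k+q_k)^2\leq(p_1+q_N)(\Lambda_-+\Lambda_+)$.
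\end{proof}

It remains to find $\Lambda_\pm$. The two edges are treated together with the following notation:
\[
\begin{array}{lllll}
 \text{outer edge (upper signs):}\quad & n=M,\quad & t=b,\quad & I=(b,\infty),\quad & \theta=f_L/f_M,\\[2pt]
 \text{inner edge (lower signs):} & n=L, & t=a, & I=(0,a), & \theta=f_M/f_L.
\end{array}
\]

\begin{lemma}\label{SumLemma}
If $0<a<L$ and $M<b<\infty$, then
\begin{equation}\label{Exact}
 \Lambda_\pm=\int_I|u-t|\,f_n(u)\,\bigl(1-\theta(u)\bigr)\,du,
\end{equation}
and $0\leq\theta(u)\leq\theta(t)\leq e^{-N|\log(t/n)|}$ for $u\in I$.
\end{lemma}

\begin{proof}
The function $F=\sum_{k=1}^Nf_{L+k}$ vanishes at $0$ and decays exponentially. By \eqref{Derivative} its derivative telescopes to $F'=f_L-f_M$. Integration by parts gives
\[
 \Lambda_\pm=\int_IF(u)\,du=\int_I(u-t)\bigl(f_M(u)-f_L(u)\bigr)\,du,
\]
which is \eqref{Exact}. The bounds on $\theta$ follow from $L\leq L+j\leq M$ in
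\begin{equation}\label{Ratio}
 \frac{f_M(u)}{f_L(u)}=\prod_{j=0}^{N-1}\frac u{L+j}.
\end{equation}
\end{proof}

The only asymptotic estimate needed concerns a single Gamma density.

\begin{lemma}\label{IntegralLemma}
Let $n\to\infty$ and $z\to\infty$ with $z^3/\sqrt n\to0$, and let $t=(\sqrt n\pm z/2)^2$. Take $I=(t,\infty)$ for the upper sign and $I=(0,t)$ for the lower sign. Then
\[
 \int_I|u-t|\,f_n(u)\,du\sim\sqrt{\frac n{2\pi}}\;\frac{e^{-z^2/2}}{z^2}.
\]
\end{lemma}

\begin{proof}
Put $D=t-n+1\sim\pm z\sqrt n$ and write $w_+=\max(w,0)$. For either sign, the substitution $u=t(1+v/D)$ gives
\begin{equation}\label{Substitution}
 \int_I|u-t|\,f_n(u)\,du=\frac{t^2}{D^2}\,f_n(t)\int_0^\infty ve^{-v}\Bigl[\Bigl(1+\frac vD\Bigr)_+e^{-v/D}\Bigr]^{n-1}dv .
\end{equation}
The bracket lies in $[0,1]$. For fixed $v$, its $(n-1)$-th power is $\exp(O(n/D^2))\to1$. By dominated convergence, the last integral tends to $\int_0^\infty ve^{-v}dv=1$. Finally $t^2/D^2\sim n/z^2$, and with $h=\pm z/(2\sqrt n)$ Stirling's formula gives
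\[
 \sqrt{2\pi n}\,f_n(t)\sim(t/n)^ne^{n-t}=e^{n(2\log(1+h)-2h-h^2)}=e^{-2nh^2+O(n|h|^3)}\sim e^{-z^2/2}.\qedhere
\]
\end{proof}

\section{Results}\label{Results}

\subsection{Limit theorem at the two edges for a proportional rectangularity index}

\begin{theorem}\label{Main}
Fix $\alpha>0$, and let $L=\alpha N$ and $M=(1+\alpha)N$. For $n\in\{L,M\}$, set
\[
 \gamma_n=\log\sqrt{n/2\pi}-\log\log N .
\]
Then, for all real $x$ and $y$,
\begin{equation}\label{Limit}
\begin{split}
 \lim_{N\to\infty}P\biggl[\ &\frac{r_{min}}{\sqrt L}\geq1-\sqrt{\frac{\gamma_L}{2L}}+\frac y{2\sqrt{2L\gamma_L}}\\
 &\text{and}\quad\frac{r_{max}}{\sqrt M}\leq1+\sqrt{\frac{\gamma_M}{2M}}+\frac x{2\sqrt{2M\gamma_M}}\ \biggr]=e^{-e^y}\,e^{-e^{-x}} .
\end{split}
\end{equation}
Taken separately, the two events have limiting probabilities $e^{-e^y}$ and $e^{-e^{-x}}$.
\end{theorem}

The separate limits are Theorems 7 and 6 of \cite{Auster}, and \eqref{Limit} expresses independence on the scale of the fluctuations. The theorem is deduced from the three lemmas in Appendix \ref{ProofMain}.

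\subsection{Independence of the extreme moduli for any rectangularity index}

Asymptotic independence of the extremes of independent observations is a classical subject; see J. E. Walsh \cite{Walsh}. Here the monotonicity of $p_k$ and $q_k$ gives a bound that involves no scaling. It implies the independence statements of \cite[Theorems 5, 8 and 9]{Auster}, which concern $L=0$, fixed $L$ and $L=\alpha N$, respectively.

\begin{theorem}\label{Independence}
For all $N\geq1$, $L\geq0$ and $r,R\geq0$,
\[
 0\leq P(r_{min}\geq r)\,P(r_{max}\leq R)-P(r_{min}\geq r,\ r_{max}\leq R)\leq\frac1N .
\]
\end{theorem}

\begin{proof}
Take $a=r^2$ and $b=R^2$. By \eqref{Product}, the difference equals
\[
 \prod_{k=1}^N(1-p_k)(1-q_k)-\prod_{k=1}^N(1-p_k-q_k)_+ .
\]
This also holds for $a>b$, when the joint probability and the second product both vanish. The $k$-th factor of the first product exceeds that of the second by a number in $[0,p_kq_k]$. Exchanging the factors one at a time, the difference lies between $0$ and $\sum_kA_kB_k$, where
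\[
 A_k=p_k\prod_{j\neq k}(1-p_j),\qquad B_k=q_k\prod_{j\neq k}(1-q_j).
\]
The sum $\sum_kA_k$ is the probability that exactly one of $N$ independent events with probabilities $p_k$ occurs, so it is at most $1$. Also $A_k-A_{k+1}=(p_k-p_{k+1})\prod_{j\neq k,k+1}(1-p_j)\geq0$. In the same way, $\sum_kB_k\leq1$ and $B_k$ is non-decreasing. Chebyshev's sum inequality for oppositely ordered sequences gives $\sum_kA_kB_k\leq N^{-1}\sum_kA_k\sum_kB_k\leq N^{-1}$.
\end{proof}

\subsection{Limit theorem for a rectangularity index tending to infinity at any rate}

\begin{theorem}\label{General}
Let $L=L_N\to\infty$ as $N\to\infty$. For $n\in\{L,M\}$, set $\ell_n=\log\min(n,N^2)$ and let
\begin{equation}\label{GeneralGamma}
 \gamma_n=\log\sqrt{n/2\pi}-\log\ell_n+\log\Bigl(1-e^{-N\sqrt{\ell_n/n}}\Bigr)+o(1),
\end{equation}
where the $o(1)$ term is arbitrary. With these constants, all the conclusions of Theorem \ref{Main} hold.
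\end{theorem}

The proof is in Appendix \ref{ProofGeneral}. For $L$ proportional to $N^2$, the constants agree with the free boundary case of \cite[Theorem 2.4]{ByunSeo}.

\begin{remark}\label{Constants}
Theorem 10 of \cite{Auster} states a joint Gumbel limit for $L=\alpha N$ with $\alpha=O(N^m)$, $m>1$. Its formula does not hold as printed. For $\alpha$ fixed or $\alpha=N^m$, its thresholds for $r_{min}$ and $r_{max}$ are $\sqrt L-z_-/2$ and $\sqrt M+z_+/2$, where
\[
 z_-\sim\sqrt{\log L},\qquad z_+\sim\sqrt{(L/M)\log L}.
\]
By Theorem \ref{General}, both $2(\sqrt L-r_{min})/\sqrt{\ell_L}$ and $2(r_{max}-\sqrt M)/\sqrt{\ell_M}$ tend to $1$ in probability. For fixed $\alpha$, one has $z_+^2/\ell_M\to\alpha/(1+\alpha)<1$, so the probability in that statement tends to $0$. For $\alpha=N^m$ with $m>1$, both $z_-^2/\ell_L$ and $z_+^2/\ell_M$ tend to $(m+1)/2>1$, so it tends to $1$. The printed thresholds are defined only when $L>2\pi\log^2N$. Theorem \ref{General} therefore gives the independent Gumbel limits, correctly normalised, over the whole range of that statement.
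\end{remark}

\section{Conclusions}\label{Conclusions}

For $L=\alpha N$, both Gumbel laws and their independence follow from the product formula, the identity $F'=f_L-f_M$ and the integral \eqref{Substitution}. For a general $L\to\infty$, the only new feature is the factor $1-\theta$, which records the influence of the opposite edge and produces the third term of \eqref{GeneralGamma}. The telescoping relies on the Gamma densities. The argument does not address the general radial potentials of \cite{ChafaiPeche,EbrahimiZohren,MaMeng} or the sharp rates of \cite{MaMeng}.

\appendix

\section{Proofs of the limit theorems}

\subsection{Proof of Theorem \ref{Main}}\label{ProofMain}

The event in \eqref{Limit} is $\{r_{min}^2\geq a,\ r_{max}^2\leq b\}$ for large $N$, where the threshold at each edge is
\begin{equation}\label{Threshold}
 t=\Bigl(\sqrt n\pm\frac z2\Bigr)^2,\qquad z=\sqrt{2\gamma_n}+\frac\xi{\sqrt{2\gamma_n}},
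\end{equation}
with $\xi=x$ at the outer edge and $\xi=-y$ at the inner edge. Thus $z^2/2=\gamma_n+\xi+o(1)$ and $z^2\sim\log N$. Since $N|\log(t/n)|\sim Nz/\sqrt n\to\infty$, Lemma \ref{SumLemma} shows that $\theta\to0$ uniformly on $I$. By \eqref{Exact} and Lemma \ref{IntegralLemma},
\[
 \Lambda_\pm\sim\sqrt{\frac n{2\pi}}\;\frac{e^{-\gamma_n-\xi}}{\log N}=e^{-\xi}.
\]
As $n/(t-n)^2\sim z^{-2}$, Chebyshev's inequality gives
\begin{equation}\label{Small}
 p_1\leq p_0\leq\frac L{(L-a)^2}\to0,\qquad q_N\leq\frac M{(b-M)^2}\to0 .
\end{equation}
Lemma \ref{ProductLemma} now yields \eqref{Limit}. The same lemma with $b=\infty$ or $a=0$ yields the separate limits. \qed

\subsection{Proof of Theorem \ref{General}}\label{ProofGeneral}

Define $t$, $z$ and $\xi$ by \eqref{Threshold}, and write $\ell=\ell_n$ and $\kappa=|\log(t/n)|$. Since $\frac12\min(s,1)\leq1-e^{-s}\leq\min(s,1)$ for $s>0$, Equation \eqref{GeneralGamma} gives $\gamma_n=\ell/2+O(\log\ell)$. Hence $z\to\infty$, $z^2\sim\ell\leq\log n$ and $\kappa\sim\sqrt{\ell/n}$. Lemma \ref{IntegralLemma} and \eqref{Small} still apply, so it suffices to prove that $\Lambda_\pm\to e^{-\xi}$.

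First, $1-\theta(u)$ may be replaced by $1-\theta(t)$ in \eqref{Exact}. For $u=t(1+v/D)\in I$, Equation \eqref{Ratio} and Bernoulli's inequality give
\[
 \theta(u)=\theta(t)(1+v/D)^{\mp N}\geq\theta(t)\bigl(1-Nv/|D|\bigr).
\]
By Lemma \ref{SumLemma}, $\theta(t)/(1-\theta(t))\leq1/(e^{N\kappa}-1)\leq1/(N\kappa)$. Therefore
\[
 1\leq\frac{1-\theta(u)}{1-\theta(t)}\leq1+\frac v{\kappa|D|},\qquad\text{where }\kappa|D|\sim z^2\to\infty .
\]
With this ratio inserted, the last integral in \eqref{Substitution} still tends to $1$, the dominating function now being $v(1+v)e^{-v}$. It follows that
\begin{equation}\label{GeneralCount}
 \Lambda_\pm\sim\bigl(1-\theta(t)\bigr)\sqrt{\frac n{2\pi}}\;\frac{e^{-\gamma_n-\xi}}\ell .
\end{equation}

Second, $1-\theta(t)\sim1-e^{-N\sqrt{\ell/n}}$. Indeed, by \eqref{Ratio},
\[
 N\kappa\leq-\log\theta(t)\leq N\bigl(\kappa+\log(M/L)\bigr)\leq N(\kappa+N/L).
\]
Along the indices $N$ with $L<N^2$, one has $n\leq2N^2$. Then $N\kappa\sim N\sqrt{\ell/n}\to\infty$, and both sides of the claimed equivalence tend to $1$. Along those with $L\geq N^2$, one has $n\sim L$ and $N/L\leq L^{-1/2}=o(\kappa)$, so $-\log\theta(t)\sim N\sqrt{\ell/n}$. This suffices because, by concavity, $(1-e^{-s})/(1-e^{-s'})$ lies between $1$ and $s/s'$ for all $s,s'>0$.

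Substituting this equivalence and \eqref{GeneralGamma} into \eqref{GeneralCount} gives $\Lambda_\pm\to e^{-\xi}$. \qed

\end{document}
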